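# Parallel Algorithms for Generating Ordered Solutions for Implicit AND/OR Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give parallel algorithms that find the $k$ cheapest solutions of an implicitly specified acyclic AND/OR graph with additive integer costs and a consistent heuristic. Their cost is measured against the size $N$ of the smallest set of nodes whose expansion certifies the answer. Barring ties, every correct algorithm expands at least $N$ nodes. Suppose that a partial solution, unfolded into a tree, has at most $s$ vertices and $w$ tips.

Under tree based semantics, our algorithm needs $\tilde O(wN/p+s)$ rounds of $p\ge w$ simultaneous expansions. With a growing batch size it expands at most $(1+\varepsilon)wN$ nodes in $\tilde O(s)$ rounds. Its expected work, including all cost revision, is then $\tilde O(sb(wN+k))$ for out-degree $b$. We prove that both terms of the round bound are necessary up to logarithmic factors, even on graphs of polylogarithmic depth. Under the default semantics, where each OR node makes a single choice, we obtain $(1+\varepsilon)w(N+k)$ expansions in $\tilde O(s^2)$ rounds, provided that a topological order is known.

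## 1. Introduction

AND/OR graphs describe problems that are solved by choosing among alternatives and splitting into subproblems. When the graph is too large to be written down, it is explored with a heuristic, classically by AO\* (Martelli & Montanari, 1973; Nilsson, 1980). Applications include graphical models (Marinescu & Dechter, 2009), decision tree learning (Upadhya & Cohen, 2026), and proof search in which each expansion is a call to a language model (Jain et al., 2026). AO\* expands a tip of the cheapest *potential solution graph* (psg) and revises its costs before choosing again, so it is sequential by design.

Ghosh, Sharma, Chakrabarti, and Dasgupta (2012) generate the solutions of an *explicit* AND/OR graph in order of cost, and distinguish a *tree based* semantics from a *default* semantics. For implicit graphs they suggest computing several psgs and expanding a node from each at once. They leave open how to handle the resulting cost updates efficiently. Sequential $k$-best search has since been studied for graphical models (Flerova, Marinescu, & Dechter, 2016).

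Without AND nodes the theory is well developed. A\* expands only the nodes that are necessary, up to ties (Dechter & Pearl, 1985). Near-linear expansion bounds are known for inconsistent heuristics (Helmert et al., 2019). For branch and bound trees, Karp and Zhang (1993) showed that $p$ processors finish in $O(N/p+d)$ rounds, where $d$ is the depth.

Less is known about parallel search with AND nodes. For uniform game trees, Karp and Zhang (1998) obtain linear speedup with a number of processors proportional to the height. Parallel solvers for additive AND/OR graphs have been evaluated experimentally (Kishimoto, Marinescu, & Botea, 2015; Otten & Dechter, 2017). We know of no counterpart of the $N/p+d$ theorem for these graphs that accounts for the cost of choosing the nodes.

In this paper we prove such a theorem for acyclic graphs with additive integer costs and consistent heuristics. The parameters are defined in Section 2. The results are as follows.

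a. Under tree based semantics, *Batched Solution Generation* (BSG) finishes in $2wN/p+\tilde O(s)$ rounds for any $p\ge w$. With growing batches it expands at most $(1+\varepsilon)wN$ nodes, in expected parallel time $\tilde O(sd)$ and expected work $\tilde O(sb(wN+k))$. On AND/OR trees the work is $\tilde O(sb(N+k))$.

b. Given a topological order, a variant named DBSG handles the default semantics. It uses $(1+\varepsilon)w(N+k)$ expansions, expected time $\tilde O(s^2d)$ and expected work $\tilde O(s^4b(N+k))$.

c. In the worst case, the factor $w$ is necessary up to a constant. The additive term $s$ is necessary up to a logarithm, and it cannot be replaced by the depth.

In heuristic search $N$ is often exponential in the size of a solution. Our parallel time depends on $N$ only polylogarithmically, and our work is nearly linear in $N$.

Several ingredients are classical. Charging disjoint witnesses to a certificate goes back to Blum and Impagliazzo (1987); see also Erlebach, Hoffmann, and Kammer (2016). Improved LAO\* expands all tips of one psg (Hansen & Zilberstein, 2001). Boltzmann sampling from a dynamic program is standard in RNA folding (Ding & Lawrence, 2003). Path counts were used for parallel flows by Cohen (1995), and our sampling lemma follows Clarkson (1995). The new step is to replace the cheapest psg by Boltzmann samples at geometrically spaced temperatures. We show that every batch either advances through the certificate at full speed or shrinks a partition function, and that the latter can happen only $\tilde O(s)$ times in BSG.

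Section 2 contains the definitions, and Section 3 shows how a batch is selected. Sections 4 and 5 treat the two semantics. Section 6 gives the lower bounds and Section 7 concludes. The proofs are in the appendices.

## 2. Definitions

Let $G$ be a finite acyclic AND/OR graph with a non-terminal root $v_R$. Nodes without successors are *terminal*. Each edge $e$ has a non-negative integer cost $c(e)$; costs of non-terminal nodes can be moved onto their edges.

The heuristic $h$ takes non-negative integer values and gives the exact cost of each terminal. It is *consistent*: $h(v)$ is at most the minimum (at an OR node) or the sum (at an AND node) of $c(e)+h(u)$ over the edges $e=\langle v,u\rangle$.

Initially only $v_R$ is known. *Expanding* a known node reveals its type, its edges and their costs. It also reveals the name, $h$-value and terminal status of each child. A *round* expands a set of known nodes simultaneously. The non-terminal nodes of a reported solution must have been expanded.

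**Definition 2.a [Partial Solution Tree]** A *partial solution tree* (pst) is a finite rooted tree whose vertices are labelled by nodes of $G$. An internal vertex follows one edge of its label if that is an OR node, and all its edges if it is an AND node. The root label is $v_R$ unless stated otherwise.

The non-terminal labels of leaves are the *tips*, and a pst without tips is *complete*. The cost $f(S)$ is the sum of the costs of the edges of $S$ and the $h$-values of its leaves. A pst is *uniform* if equally labelled vertices have identical subtrees. □

Complete psts are the solutions under **tree based semantics**. Complete uniform psts are the unfoldings of solution graphs, and are the solutions under **default semantics**. In both cases an edge is charged once for each path that reaches it, as in Ghosh et al. (2012). We assume that there are at least $k$ solutions in the semantics under discussion, and write $c_k$ for the cost of the $k$-th cheapest.

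**Definition 2.b [$X$-tree and Truncation]** Let $X$ be a set of non-terminal nodes. An *$X$-tree* is a pst whose internal labels lie in $X$ and whose tips lie outside $X$. The *truncation* $S|X$ deletes everything below each vertex whose label is outside $X$. □

By consistency, $f(S|X)\le f(S)$. Truncation preserves incompleteness and uniformity. If $S$ has no tip in $X$, then $S|X$ is an $X$-tree.

**Definition 2.c [Certificate]** A set $C$ of non-terminal nodes is a *certificate* if every incomplete $C$-tree costs more than $c_k$. Under default semantics this is required only of uniform $C$-trees. We fix a smallest certificate $C$ and put $N=|C|$. □

**Property 2.1** *Every incomplete pst $S$ with $f(S)\le c_k$, uniform in the case of default semantics, has a tip in $C$.*

Otherwise $S|C$ would violate Definition 2.c.

**Property 2.2** *Suppose an algorithm that is correct on all inputs stops after expanding $X$. Then no incomplete $X$-tree, uniform in the case of default semantics, costs less than $c_k$.*

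To see this, give each unexpanded non-terminal a single edge of cost zero to a new terminal with the same $h$-value. The run is unchanged, but such an $X$-tree would now extend to a cheaper solution that was not reported. Hence $|X|\ge N$ unless an incomplete $X$-tree costs exactly $c_k$. The optimality of A\* carries the same qualification about ties.

**Parameters.** Every pst has at most $s$ vertices, at most $w$ tips, and cost less than $W$, where $W\ge2$. The depth of $G$ is $d$, and out-degrees are at most $b$, where $b\ge2$. Note that $s$ counts a repeated node once per occurrence. The algorithms are given $s$, $b$ and $W$, and also $w$ when $p$ is prescribed.

Logarithms are binary, and $\varepsilon\in(0,1]$ is fixed. The notation $\tilde O$ hides factors polylogarithmic in $N,k,s,b,W$. Work and time refer to a randomized PRAM with unit-cost real arithmetic, on which an expansion takes $O(b)$ work and constant time.

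### 2.1 Example

Let $h=0$ and let the root be an AND node with children $x$ and $y$. The OR node $x$ has children $x_1,\dots,x_n$, reached at costs $1,\dots,n$. Each $x_i$ has one edge, of cost $n$, to a terminal. The AND node $y$ has $a$ children, each an OR node with two terminal children. All other costs are zero. The optimum is $n+1$, and every certificate contains all the $x_i$.

## 3. Selecting Many Potential Solutions at Once

From now on $X$ is the set of expanded nodes.

### 3.1 Existing Approach

The direct approach takes the $p$ cheapest psgs. In Section 2.1, suppose that only the $x_i$ remain unexpanded and that $p\le2^a$. The $p$ cheapest psgs then differ only below $y$ and share their single tip. So $n$ further rounds are needed.

One can instead pick the cheapest psg, then the cheapest with no tip in common with it, and so on. If computation is free, this already gives a good round bound by the classical arguments cited above. However, it performs one cost revision for each psg, so the selection is as sequential as AO\*. We now remove this bottleneck.

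### 3.2 Selection by Sampling

Put $\lambda=s\log(2b)$, $\beta=\lambda+4$ and $L=\lfloor\log W\rfloor+1$. The *scales* are $1,2,4,\dots,2^{L-1}$.

**Definition 3.d [Weight and Mass]** A pst $S$ with $i$ internal vertices has *weight* $(2b)^{-i}$. Its *mass* at scale $\omega$ is $(2b)^{-i}\,2^{-\beta f(S)/\omega}$. □

**Definition 3.e [Target]** A *family* is one of the following sets, which change as $X$ grows:

a. the set $\mathcal I$ of incomplete $X$-trees;

b. the set $\mathcal F_P$ of $X$-trees that extend a fixed pst $P$ whose internal labels lie in $X$.

We write $lo(\mathcal F)$ for the least cost in a family $\mathcal F$, or $\infty$ if it is empty. A *target* is a pair $(\mathcal F,\omega)$ of a non-empty family and a scale. A member is *cheap* if it costs less than $lo(\mathcal F)+\omega$. A set $Y$ of nodes *blocks* the target if the members with a tip in $Y$ carry at least half of its mass. □

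**Lemma 3.1** *Let $(\mathcal F,\omega)$ be a target.*

a. *The members that are not cheap carry at most $1/16$ of the mass.*

b. *The value $lo(\mathcal F)$ never decreases.*

c. *Among the rounds that start with $lo(\mathcal F)$ in a given interval of length $2\omega$, at most $8\beta$ expand a set that blocks the target.*

A *batch* $F$ has a capacity $q$ and holds incomplete $X$-trees with pairwise disjoint sets of tips. Let $Y(F)$ be the set of all their tips. The following procedure adds cheap trees until the batch is full or every target is blocked.

**Procedure Block($\mathcal T$)**

*Input:* a list $\mathcal T$ of targets whose cheap members are all incomplete.

While $|F|<q$ and some target is not blocked by $Y(F)$:

1. Draw $R=\lceil100q\log(2q)\rceil$ independent samples. For each, choose an unblocked target uniformly, and then a member with probability proportional to its mass.
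2. Discard the samples that are not cheap for their target or have a tip in $Y(F)$.
3. Find a maximal tip-disjoint set of the remaining samples. Add its members to $F$, stopping if $|F|=q$.

**Lemma 3.2** *Block performs $O(\log(2+|\mathcal T|))$ iterations in expectation.*

Both lemmas are proved in Appendix A.

### 3.3 Implementation

Fix a scale and put $\phi(c)=2^{-\beta c/\omega}$. Let $K(v)$ and $I(v)$ be the masses of the complete and the incomplete $X$-trees rooted at $v$. The pair $(K,I)$ equals $(\phi(h(v)),0)$ at a terminal, and $(0,\phi(h(v)))$ at an unexpanded non-terminal.

At an expanded node with edges $e_j$ to children $u_j$, put $K_j=\phi(c(e_j))K(u_j)$ and $I_j=\phi(c(e_j))I(u_j)$. Then

$$\text{OR:}\quad K=\frac1{2b}\sum_jK_j,\qquad I=\frac1{2b}\sum_jI_j,$$

$$\text{AND:}\quad K=\frac1{2b}\prod_jK_j,\qquad I=\frac1{2b}\sum_j\Big(\prod_{i<j}K_i\Big)I_j\prod_{i>j}(K_i+I_i).$$

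In the last sum, $j$ is the first incomplete child. The mass of $\mathcal I$ is $I(v_R)$. The mass of $\mathcal F_P$ is the product of the weight of $P$, the factors $\phi(c(e))$ of its edges, and the values $K+I$ of its leaves. Setting $I=0$ on $Y$ gives the mass that avoids $Y$, and hence the test for blocking. Least costs satisfy the analogous recurrences with minima and sums.

A bottom-up pass evaluates a node once its children are done. It takes time $\tilde O(d)$ and work nearly linear in the explored graph. A sample is drawn top-down, by choosing terms in proportion to their values, in time $\tilde O(d)$ and work $O(sb)$.

Step 3 asks for a maximal independent set in the graph that joins samples sharing a tip. Luby's (1986) algorithm finds one in $O(\log R)$ expected steps. Each step gives the vertices random priorities, selects the local minima, and deletes them and their neighbours. We perform a step by sorting the (tip, priority) pairs, without building that graph.

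Thus an iteration of Block takes expected time $\tilde O(d)$. Its work consists of $O(L)$ passes, $O(s)$ per target, and $\tilde O(qsb)$ in expectation for the samples.

## 4. Generating Ordered Solutions under Tree Based Semantics

### 4.1 BSG Algorithm

Write $\ell=lo(\mathcal I)$. Starting from $X=\varnothing$, BSG repeats the following round.

**Algorithm 1: One round of BSG with capacity $q$**

1. Set $F\leftarrow\varnothing$.
2. If $\mathcal I\ne\varnothing$, call Block($\{(\mathcal I,\omega)\}$) for each scale $\omega$ in increasing order.
3. Expand all nodes of $Y(F)$.

A round does not depend on $k$, so a finished run can be resumed for more solutions.

**Stopping test.** Compute the $k$ cheapest complete $X$-trees. If they exist and all cost at most $\ell$, report them in order. This is correct, because a solution that is not an $X$-tree truncates to a member of $\mathcal I$ and therefore costs at least $\ell$. For the same reason the test succeeds whenever $\ell>c_k$.

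The test is a beam search with exact keys. One pass gives the cost of the cheapest complete $X$-tree below each node. The *key* of a pst is the cost of the cheapest complete $X$-tree that extends it. Start from the one-vertex pst. In each step, replace every incomplete pst in the beam by all one-level extensions of its leftmost non-terminal leaf. Then keep at most $k$ psts, those with the smallest finite keys.

The kept psts have distinct best completions, and none of these costs more than any completion of a discarded pst. So after $s$ steps the beam holds the answer. With parent pointers and a linked stack of pending leaves, the steps take work $\tilde O(ksb)$ and time $\tilde O(s)$ in total.

### 4.2 Complexity Analysis

Put $\Gamma=8\beta L=O(s\log b\log W)$. We use two schedules.

- The *fixed schedule* takes $q=\lfloor p/w\rfloor$ and tests after every round.
- The *growing schedule* takes $q=\max\{1,\lfloor\varepsilon n/(8\Gamma)\rfloor\}$, where $n$ is the sum of the capacities of the rounds completed so far. It tests after the first round, and whenever $n$ has grown by a factor of at least $1+\varepsilon/8$ since the last test.

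**Theorem 4.1** *In the setting of Section 2, BSG reports $k$ cheapest solutions under tree based semantics.*

a. *With the fixed schedule and $p\ge w$, it uses at most $2wN/p+\Gamma$ rounds of at most $p$ expansions each.*

b. *With the growing schedule, it expands at most $(1+\varepsilon)wN$ nodes in $O(\Gamma\log(2N))$ rounds. Its expected time is $\tilde O(sd)$ and its expected work is $\tilde O(sb(wN+k))$. If $G$ is a tree, the expected work is $\tilde O(sb(N+k))$.*

The bounds on rounds and expansions hold for every outcome of the random choices. The proof is in Appendix B.

## 5. Generating Ordered Solutions under Default Semantics

Under default semantics a sample that is not uniform may miss the certificate, even if it costs less than $c_k$. We overcome this by partitioning the solutions as in Lawler (1972), and sampling within each part only below its best known solution.

We assume a total order $\prec$ on the nodes that can be read from their names, and in which every edge points forward. A stage number or the size of a subproblem, with ties broken by name, provides one.

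**Definition 5.f [Prefix]** A *step* takes the $\prec$-first tip $v$ of a pst and extends all leaves labelled $v$ by one level, in the same way. A *prefix* is a pst obtained from the one-vertex pst by steps. □

A prefix is uniform, and its internal labels precede its tips. Each solution results from exactly one sequence of steps.

**Definition 5.g [Solved Prefix and Split]** Let $P$ be a prefix with internal labels in $X$. Put $lo(P)=lo(\mathcal F_P)$. Let $hi(P)$ be the least cost of a complete member of $\mathcal F_P$, or $\infty$ if there is none. We call $P$ *solved* if $lo(P)=hi(P)$.

For a solved $P$, fix at each OR node one edge that starts a cheapest complete $X$-tree. Following these edges from $P$ gives a uniform solution $S_P$. By truncation, no solution extending $P$ is cheaper.

To *split* $P$ is to record $S_P$ and replace $P$ by its *successors*. A successor follows zero or more of the steps from $P$ to $S_P$, and then takes one step that chooses a different OR edge. □

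There are at most $sb$ successors, and they partition the other solutions extending $P$. Each has more internal vertices than $P$, and its $lo$-value is at least $lo(P)$.

### 5.1 DBSG Algorithm

DBSG keeps a list Open of prefixes, initially the one-vertex pst, and a list Closed of recorded solutions. Now $\ell$ denotes the least $lo$-value in Open, or $\infty$ if Open is empty. A solved prefix may occupy one place in a batch, contributing nothing to $Y(F)$.

**Algorithm 2: One round of DBSG with capacity $q$**

1. Set $F\leftarrow\varnothing$.
2. For each scale $\omega$ in increasing order, consider the prefixes $P$ in Open with $lo(P)<\ell+\omega$.
   - Add the solved ones that are not yet in $F$, while there is room.
   - Call Block on the targets $(\mathcal F_P,\omega_P)$ of the unsolved ones. Here $\omega_P$ is the largest power of two not exceeding $\min\{\omega,\ hi(P)-lo(P)\}$.
3. Split the prefixes in $F$ and expand $Y(F)$.

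A cheap member of $(\mathcal F_P,\omega_P)$ costs less than $hi(P)$, so it is incomplete, as Block requires. After every round, DBSG stops if Closed contains $k$ solutions of cost at most $\ell$, and reports the $k$ cheapest. This is correct because every unrecorded solution costs at least $\ell$.

### 5.2 Complexity Analysis

We use the capacities of Section 4.2 with $\Gamma'=18s\beta L^2=O(s^2\log b\log^2W)$ in place of $\Gamma$.

**Theorem 5.1** *In the setting of Section 2, and given the order $\prec$, DBSG reports $k$ cheapest solutions under default semantics.*

a. *With fixed capacities and $p\ge w$, it uses at most $2w(N+k)/p+\Gamma'+1$ rounds of at most $p$ expansions each.*

b. *With growing capacities, it expands at most $(1+\varepsilon)w(N+k)$ nodes in $\tilde O(s^2)$ rounds. Its expected time is $\tilde O(s^2d)$ and its expected work is $\tilde O(s^4b(N+k))$.*

The proof is in Appendix C.

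## 6. Lower Bounds

The following bounds hold for $k=1$, $b=2$ and $h=0$, under both semantics. They apply to randomized algorithms that are always correct and have unlimited computation between rounds.

**Theorem 6.1** *For every power of two $w\ge2$ and every $n\ge w$, there is a distribution on AND/OR trees with $N\ge n$, $s=O(w\log n)$ and $d=O(\log n)$ on which every algorithm expands at least $wN/6$ nodes in expectation.*

So $\Omega(wN/p)$ rounds can be necessary. Also, for binary trees and $k=1$, the work in Theorem 4.1 is optimal up to logarithmic factors.

**Theorem 6.2** *For every power of two $r\ge2$, there is a distribution on AND/OR DAGs with $N=O(r^{43})$, $s=O(r\log r)$ and $d=O(\log^2r)$ with the following property. Every algorithm that makes at most $r^{54}$ expansions per round needs at least $r$ rounds with probability at least $1/2$.*

Thus, for large $r$, even $N^{5/4}$ processors need $\Omega(s/\log s)$ rounds on graphs of depth $O(\log^2 s)$. The size of a solution therefore limits parallel AND/OR search in the way that depth limits parallel OR search. Both theorems are proved in Appendix D.

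## 7. Conclusion

We have shown that ordered solutions of an implicit acyclic AND/OR graph can be generated by expanding many psgs at once, with few cost revisions. Under tree based semantics the number of rounds is optimal in the worst case up to logarithmic factors.

Three questions remain. The work bound for DAGs exceeds the bound for trees by a factor $w$. The additive term under default semantics is $\tilde O(s^2)$, whereas the lower bound is nearly linear in $s$. Finally, $s$ measures the unfolded solution, which can be much larger than the solution graph. We have not evaluated the algorithms experimentally.

## Appendix A. Proofs for Procedure Block

**Lemma A.1** *The $X$-trees rooted at a node $v$ have total weight at most $1$, and at most $1/2$ if $v\in X$.*

**Proof:** If $v\notin X$, the only such tree is a single vertex, of weight $1$. Otherwise, by induction from the leaves, the total is at most $b/(2b)$ at an OR node and $1/(2b)$ at an AND node. □

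**Proof: [Lemma 3.1]** Write $lo=lo(\mathcal F)$ and let $Z$ be the total mass. A cheapest member has weight at least $2^{-\lambda}$, and the total weight is at most $1$. Hence

$$2^{-\lambda-\beta\, lo/\omega}\le Z\le2^{-\beta\, lo/\omega}.\tag{1}$$

The members that are not cheap have mass at most $2^{-\beta-\beta\, lo/\omega}\le Z/16$. This proves (a).

Suppose a round enlarges $X$ to $X'$. Truncation to $X$ maps the new family into the old one and does not increase costs. This proves (b).

The new members with a given truncation $S$ arise by attaching $X'$-trees at the leaves of $S$. By Lemma A.1, their total weight is at most the weight of $S$, and at most half of it if a tip of $S$ was expanded. They all cost at least $f(S)$, so the same holds for mass.

Therefore $Z$ never increases, and a round that expands a blocking set multiplies it by at most $3/4$. While $lo$ lies in an interval of length $2\omega$, inequality (1) confines $\log Z$ to an interval of length $\lambda+2\beta<3\beta$. The number of such rounds is thus at most $1+3\beta/\log(4/3)\le8\beta$. □

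**Proof: [Lemma 3.2]** Fix an iteration. For a set $J$ of fewer than $q$ sample indices, let $Y_J$ consist of the current $Y(F)$ and the tips of the samples in $J$. Call $J$ *bad* if both of the following hold:

- a fresh sample avoids $Y_J$ with probability at least $1/4$;
- every cheap sample outside $J$ has a tip in $Y_J$.

Condition on the samples in $J$, and suppose the first condition holds. By Lemma 3.1(a), each other sample is cheap and avoids $Y_J$ with probability at least $3/16$. So the probability that some $J$ is bad is at most

$$(R+1)^q(13/16)^{R-q}\le1/2.$$

Suppose no set is bad and the batch does not fill. Let $J$ index the samples that were added. By step 2 and maximality, $J$ satisfies the second condition. Hence a fresh sample avoids $Y_J$ with probability less than $1/4$.

For a target that remains unblocked, this probability exceeds $1/2$. So fewer than half of the unblocked targets remain unblocked. Each iteration therefore fills the batch or halves their number, with probability at least $1/2$. □

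## Appendix B. Proof of Theorem 4.1

Consider a round that starts with $\ell\le c_k$. Let $\omega^*$ be the largest power of two not exceeding $c_k-\ell+1$. It is a scale, since $c_k<W$. Call the round *productive* if the batch is full by the end of scale $\omega^*$, and *blocking* otherwise. The algorithm does not know which case holds.

**Lemma B.1** *The capacities of the productive rounds sum to at most $N$. There are at most $\Gamma$ blocking rounds, and each has capacity at least $2$.*

**Proof:** In a productive round all $q$ trees cost at most $\ell+\omega^*-1\le c_k$. By Property 2.1 each has a tip in $C$. Their tips are disjoint, so at least $q$ new nodes of $C$ are expanded.

In a blocking round, the call at scale $\omega^*$ ends with $(\mathcal I,\omega^*)$ blocked. For a given value of $\omega^*$, the value $\ell$ lies in an interval of length $\omega^*$. Lemma 3.1(c) allows at most $8\beta$ blocking rounds for each of the $L$ scales.

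The empty set blocks no target, so scale $1$ always adds a tree. A round of capacity $1$ is therefore productive. □

**Proof: [Theorem 4.1]** Correctness was shown in Section 4.1. With the fixed schedule, every round starts with $\ell\le c_k$, and $q\ge p/(2w)$. Lemma B.1 gives (a).

*Expansions and rounds.* Consider the growing schedule, and put $\delta=\varepsilon/8$. Let $n^*$ be the value of $n$ when $\ell$ first exceeds $c_k$, or when the algorithm stops if that is earlier. Each blocking round has capacity at most $\delta n^*/\Gamma$. By Lemma B.1, $n^*\le N+\delta n^*$.

The algorithm stops at the first test with $n\ge n^*$. Suppose this needs further rounds. Let $n_0<n^*$ be the value at the previous test, and let $n_1$ be the value before the last round. No test was made at $n_1$, so $n_0+1\le n_1<(1+\delta)n_0$. In particular $\delta n_1>1$, and the last capacity is at most $\delta n_1$. In all cases the final value satisfies

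$$n\le(1+\delta)^2n^*\le\frac{(1+\delta)^2}{1-\delta}N\le(1+\varepsilon)N.$$

At most $wn$ nodes are expanded. Every round after the first multiplies $n$ by at least $1+\delta/(2\Gamma)$. Hence there are $O(\Gamma\log(2N))$ rounds and $O(\log(2N))$ tests.

*Time and work.* The explored graph has $O(bwN)$ edges. By Lemma 3.2 and Section 3.3, a round takes expected time $\tilde O(d)$ and expected work $\tilde O(bwN+qsb)$. Summing over the rounds and adding the tests gives the general bounds.

If $G$ is a tree, we keep the values of all scales between passes. Excluding or expanding $Y(F)$ changes stored values only at those nodes and their ancestors. All of these lie in the trees of $F$, so they number at most $qs$. A round then costs $\tilde O(qsb)$, and the total, including the tests, is $\tilde O(sb(N+k))$. □

## Appendix C. Proof of Theorem 5.1

**Lemma C.1** *Let $P$ be a prefix in Open. If $S\in\mathcal F_P$ satisfies $f(S)<hi(P)$ and $f(S)\le c_k$, then $S$ has a tip in $C$, even if it is not uniform.*

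**Proof:** Consider the subgraph of $G$ formed by the leaves of $P$ and the edges that $S$ uses below them. Working bottom-up in this subgraph, choose one cheapest edge at each expanded OR node. Following these choices from $P$ gives $U\in\mathcal F_P$ with $f(U)\le f(S)$. Every tip of $U$ is a tip of $S$.

The internal labels of $P$ precede its tips, so they do not occur below those tips. Hence $U$ is uniform. It is incomplete because $f(U)<hi(P)$. Now apply Property 2.1 to $U$. □

The value $\ell$ never decreases. Every round starts with $\ell\le c_k$, since otherwise all solutions of cost at most $c_k$ would have been recorded and the algorithm would have stopped.

Let $\omega^*$ be the largest power of two with $\ell+2\omega^*-2\le c_k$. It is a scale. As before, a round is *productive* if its batch is full by the end of scale $\omega^*$, and *blocking* otherwise. Scale $1$ always adds something, so a round of capacity $1$ is productive.

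**Lemma C.2** *Excluding the last round, the capacities of the productive rounds sum to at most $N+k-1$.*

**Proof:** A tree in a productive batch, sampled for $P$, costs at most

$$lo(P)+\omega_P-1\le\ell+2\omega^*-2\le c_k.$$

It also costs less than $hi(P)$. By Lemma C.1 and disjointness, there are at most $N$ such trees in the whole run.

A prefix in a productive batch records a solution of cost at most $\ell+\omega^*-1$. This is at most $c_k$, and is less than $c_k$ unless $\ell=c_k$.

If $\ell<c_k$ at the start of the last round, all such solutions recorded earlier cost less than $c_k$, so there are fewer than $k$. If $\ell=c_k$ at that moment, there are fewer than $k$ because the algorithm has not stopped. □

**Lemma C.3** *There are at most $\Gamma'$ blocking rounds.*

**Proof:** While $\omega^*$ has a given value $\omega$, the value $\ell$ ranges over $2\omega$ consecutive integers. These rounds therefore form at most two stretches, in each of which $\ell$ stays in an interval $[\ell_0,\ell_0+\omega)$. There are at most $2L$ stretches in all. Fix one.

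Take a prefix that attains $\ell$ in the last round of the stretch. Together with its ancestors under splitting, it forms a chain of at most $s$ prefixes. In each round of the stretch exactly one member $P$ of the chain is in Open. By monotonicity, $lo(P)\in[\ell_0,\ell_0+\omega)$ at that time. So a blocking round splits $P$ if it is solved, and otherwise blocks $(\mathcal F_P,\omega_P)$, where $\omega_P$ is computed at scale $\omega$.

Consider the rounds of the stretch in which $P$ has a given value of $\omega_P$. We claim that $lo(P)$ stays in an interval of length $2\omega_P$. This is clear if $\omega_P=\omega$. Otherwise $hi(P)-lo(P)<2\omega_P$ in the first of these rounds, and $lo(P)$ never exceeds that value of $hi(P)$.

By Lemma 3.1(c), each member of the chain accounts for at most $8\beta L+1\le9\beta L$ blocking rounds. The total is at most $2L\cdot s\cdot9\beta L=\Gamma'$. □

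**Proof: [Theorem 5.1]** Lemmas C.2 and C.3 give (a). With growing capacities, the final value $n$ satisfies

$$n\le(N+k-1)+\Gamma'\cdot\frac{\varepsilon n}{8\Gamma'}+\Big(1+\frac{\varepsilon n}{8\Gamma'}\Big).$$

The three terms account for the productive rounds, the blocking rounds and the last round. Hence $n\le(1+\varepsilon)(N+k)$. At most $wn$ nodes are expanded, and there are $O(\Gamma'\log(2n))$ rounds.

Open holds $O(nsb)$ prefixes. Once $S_P$ is written out, its successor at a node $v$ is obtained by keeping the vertices with labels before $v$ internal and choosing the new edge at $v$. So each prefix is built, and later evaluated, in $O(s)$ work and polylogarithmic time. By Section 3.3, a round takes expected work $\tilde O(ns^2b)$ and expected time $\tilde O(d)$. Multiplying by $\tilde O(s^2)$ rounds gives (b). □

## Appendix D. Proofs of the Lower Bounds

It suffices to consider deterministic algorithms, by fixing their random choices. In both constructions no pst repeats a non-terminal node, so the two semantics coincide. Unspecified costs are zero.

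**Proof: [Theorem 6.1]** Put $t=\log w$. A *gadget* is a complete binary tree of AND nodes with $w$ outgoing branches. Each branch is a chain of $t$ unary OR nodes ending in a terminal. In each gadget, independently, the last edge of one uniformly random chain costs $2$.

The root is a balanced binary tree of $n$ OR nodes. It leads to $n$ gadgets and, by an edge of cost $1$, to one terminal. The optimum is $1$.

Every certificate contains the top $n$ OR nodes. These nodes, together with the path to the expensive edge in each gadget, form a certificate. Hence $n\le N\le n(1+2t)\le3nt$.

A correct algorithm must see the expensive edge of every gadget, since otherwise that gadget might cost zero. In expectation it expands at least $w/2$ whole chains per gadget before doing so. The total is at least $ntw/2\ge wN/6$. □

**Proof: [Theorem 6.2]** Put $n=r^{14}$. For each dyadic interval $(i,j]\subseteq(0,r]$ with integer endpoints, and all $u,v\in\{1,\dots,n\}$, create a node $Q(i,j,u,v)$ as follows.

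- If $j-i>1$, let $m=(i+j)/2$. The node is an OR, over $x\in\{1,\dots,n\}$, of the AND of $Q(i,m,u,x)$ and $Q(m,j,x,v)$.
- If $j-i=1$, the node is an OR of *probes* $z(j,u,v,a)$ for $1\le a\le n^2$. A probe has a single edge, which leads to a terminal.

The root is an OR of $Q(0,r,1,v)$ over all $v$. Each wide OR is realized by a complete binary tree. Then $s=O(r\log n)$ and $d=O(\log r\log n)$.

Put $u_0=1$. Choose $u_1,\dots,u_r\in\{1,\dots,n\}$ and $a_1,\dots,a_r\in\{1,\dots,n^2\}$ uniformly and independently. The edges of the probes $z_j=z(j,u_{j-1},u_j,a_j)$ cost $0$, and all other probe edges cost $1$. The unique optimal solution costs $0$ and contains $z_1,\dots,z_r$.

*A small certificate.* Take all non-terminals above the nodes of the unit intervals. Add all non-terminals at or below $Q(j-1,j,u_{j-1},v)$, for every $j$ and $v$. This set $C'$ has $O(rn^3)=O(r^{43})$ nodes.

A $C'$-tree determines a sequence $1=v_0,v_1,\dots,v_r$ and contains each $Q(j-1,j,v_{j-1},v_j)$. If this sequence equals $u_0,\dots,u_r$, the tree is complete. Otherwise, at the first difference it contains a probe edge of cost $1$. So $C'$ is a certificate.

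*Many rounds.* Put $p=r^{54}=n^4/r^2$. Let $G_t$ be the graph in which only $z_1,\dots,z_t$ have probe cost zero, so that $G=G_r$. For $1\le t<r$, let $E_t$ be the event that the run on $G_{t-1}$ expands one of $z_{t+1},\dots,z_r$ within its first $t$ rounds.

For $j>t$, the probe $z_j$ is independent of $G_{t-1}$ and is uniform among the $n^4$ probes with first index $j$. Hence $\Pr[E_t]\le tp/n^4$. The probability that some $E_t$ occurs is at most $r^2p/(2n^4)=1/2$.

Suppose none occurs. We show by induction that the first $t$ rounds expand the same nodes on $G$ and on $G_{t-1}$. This is clear for $t=1$. If it holds for some $t<r$, those rounds avoid $z_{t+1},\dots,z_r$. They therefore receive the same answers on $G$ and on $G_t$, which gives the claim for $t+1$.

In particular, the first $r-1$ rounds on $G$ do not expand $z_r$. So the optimal solution cannot be reported before round $r$. □
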